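# Treatment Choice with Partial Identification and an Unknown Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** When payoffs are partially identified and a Gaussian estimate is precise enough, infinitely many treatment rules attain minimax regret. All of them match the worst-case regret of an oracle who knows the distribution of the data. We ask whether this survives when the variance of the estimate is not known exactly. If the variance ranges over a compact interval, however short, the oracle value is out of reach and the minimax regret rule is unique and nonrandomized. For general sets of small variances, attainability is decided by a sharp threshold on their *sum*. We also find the exact exponent of the excess regret, which involves a complete elliptic integral. With $n$ normal observations of variance at most $\bar\sigma^2$ and an identified set of half-length $k$, the excess is $\exp\{-(1+o(1))n^2k^2/\bar\sigma^2\}$, whereas a natural plug-in rule loses at least $\exp\{-nk^2/\bar\sigma^2\}$. Finally, with a single signal, vanishing uncertainty about the variance selects one of the infinitely many known-variance solutions.

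## 1 Introduction

A policy maker holds a noisy estimate and has to choose whether to adopt a policy. The estimand may differ from the effect she cares about by as much as $k$, so even unlimited data need not tell her what to do. If the estimate is normal with known variance $v$, her minimax regret (MMR) problem is well understood. Stoye (2012) and Yata (2023) show that sampling error is costless in the worst case once $k>\sqrt{\pi v/2}$. Montiel Olea, Qiu, and Stoye (2026a; henceforth MQS) show that infinitely many rules are then optimal and that the monotone ones must randomize.

The optimal rules in MQS share one feature. At the least favorable mean, the probability of adoption has slope exactly $1/(2k)$. Since this slope depends on $v$, a natural question arises: for how many variances at once can one rule be optimal, and what happens when the policy maker entertains more than that?

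**Main Results.** We let the variance range over a set $V$ and allow for an independent chi-square estimate of it.

*Uniqueness.* If $V$ is a nondegenerate compact interval, the MMR value strictly exceeds the oracle value, and the MMR rule is unique and nonrandomized. In the regime where MQS find multiplicity, it is not monotone (Theorem 1).

*Attainability.* The oracle value is never attained if $\sum_{v\in V}v=\infty$. When all variances are small, we locate the critical value of this sum. Without a variance estimate it is $k^2/4$ (Theorem 2).

*The cost of not knowing the variance.* For intervals, we determine the exponent of the excess regret, uniformly in the degrees of freedom (Theorem 3). In a random sample it is quadratic in the sample size. An explicit monotone rule achieves the quadratic order, while plugging the sample variance into the rule recommended by MQS does not (Proposition 1).

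*Selection.* Without a variance estimate, the unique MMR rule converges to a particular known-variance solution as the interval shrinks. Its form is governed by an infinite sequence of thresholds for $k/\sqrt v$, of which $\sqrt{\pi/2}$ is the first (Theorem 4).

**Applications.** Our running example is a normal random sample. We also consider evidence aggregation across countries and estimates that are reported without a sample size.

**Related literature.** The exact Gaussian solutions of Stoye (2012), Yata (2023), and MQS assume a known variance. Qiu and Stoye (2026) count this assumption among the leaps of faith needed to apply the theory. Existing work relaxes it by plugging in an estimate. Ishihara and Kitagawa (2021) bound the resulting loss within a class of linear threshold rules. Yata (2023) and Montiel Olea, Qiu, and Stoye (2026b) prove asymptotic optimality. The latter paper discusses our running example and observes that, for fixed $k$, too many rules are optimal to first order. Theorem 3 and Proposition 1 separate such rules. We are not aware of earlier results on uniqueness, attainability, or the optimal excess regret in this model.

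Several of our tools are classical.

- The obstruction in Theorem 1(i) is a relative of Dantzig's (1940) theorem that no useful test of a normal mean has power free of the variance.
- Uniqueness via a least favorable prior is a standard route, recently used for minimax regret by Joo (2025).
- Our explicit rule conditions on a sufficient statistic, as similar tests do (Lehmann and Romano, 2005, Chapter 4). It also echoes Manski's (2007) use of an unbiased estimate of the oracle rule.
- The summability condition is of Müntz type (Borwein and Erdélyi, 1995), and the elliptic integral comes from the potential theory of Zolotarev's problem (Saff and Totik, 1997).
- Theorem 4 uses Markov's moment problem (Krein and Nudel'man, 1977). Selecting pure strategies by perturbing a game goes back to Harsanyi (1973).

Section 2 sets up the problem, Section 3 states the results, Section 4 gives applications, and Section 5 concludes. Appendix A contains the proofs, and Appendix B three lemmas on which they rely.

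## 2 Notation and Framework

The welfare contrast is $u\in\mathbb R$. The policy maker observes independent statistics
$$Y\sim N(\mu,v),\qquad S\sim v\chi^2_{n-1},$$
where $n\ge1$ is known. If $n=1$, there is no variance estimate and $S=0$. The parameter space is
$$\Theta=\{\theta=(\mu,u,v):\ \mu\in\mathbb R,\ |u-\mu|\le k,\ v\in V\}.$$
Here $k>0$ is known, and $V\subset(0,\infty)$ is nonempty with $\bar v:=\sup V<\infty$.

A *decision rule* is a measurable function $d(Y,S)\in[0,1]$, the probability of adoption. We identify rules that agree almost everywhere, and call $d$ *nonrandomized* if it takes values in $\{0,1\}$. Expected regret is
$$R(d,\theta)=u\big(\mathbf 1\{u\ge0\}-\mathbb E_{\mu,v}[d]\big).$$

The states $\mu=0$, $u=\pm k$ show that every rule has worst-case regret at least $k/2$. An oracle who knows $\mu$ attains this value (Manski, 2007). We therefore study the normalized *excess regret*
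$$\mathcal E(d,V):=\frac1k\sup_{\theta\in\Theta}R(d,\theta)-\frac12,\qquad \mathcal E(V):=\inf_d\mathcal E(d,V).$$
A rule that attains the infimum is *MMR optimal*.

If $V=\{v\}$ and $k>\sqrt{\pi v/2}$, then $\mathcal E(V)=0$. Among the many solutions, MQS recommend
$$d_{\rm linear}(Y)=\frac12+\frac12\Big[\frac{Y}{\rho^*}\Big],\qquad \rho^*=k\{1-2\Phi(-\rho^*/\sqrt v)\}>0.\tag{2.1}$$
Throughout, $[x]:=\max\{-1,\min\{x,1\}\}$.

When $\mu=0$, the statistic $T:=Y^2+S\sim v\chi_n^2$ is sufficient for $v$. The ratio $W:=Y/\sqrt T$ is then independent of $T$ and is distributed as one coordinate of a uniform point on the unit sphere in $\mathbb R^n$. Define
$$b_n:=n\,\mathbb E|W|=\frac{2\,\Gamma(n/2+1)}{\sqrt\pi\,\Gamma((n+1)/2)}.$$
We have $b_1=1$, $b_n\ge1$, $2n/\pi\le b_n^2\le n$, and $b_n^2/n\to2/\pi$.

**Running Example.** Let $X_1,\dots,X_n$ be i.i.d. $N(\mu,\sigma^2)$. The sufficient statistics $Y=\bar X$ and $S=n^{-1}\sum_i(X_i-\bar X)^2$ fit the model with $v=\sigma^2/n$. Here $T=n^{-1}\sum_iX_i^2$. □

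## 3 Main Results

### 3.1 Minimax Regret Has Exactly One Solution

**Theorem 1.** *Let $V=[\underline v,\bar v]$ with $0<\underline v<\bar v$. For every $k>0$ and $n\ge1$:*

*(i) $\mathcal E(V)>0$.*

*(ii) There is exactly one MMR optimal rule, and it is nonrandomized.*

*(iii) If $k>\sqrt{\pi\bar v/2}$, this rule is not weakly increasing in $Y$.*

*Parts (ii) and (iii) hold for every compact $V\subset(0,\infty)$ with $\mathcal E(V)>0$.*

*Proof.* See Appendix A.2.

To attain the oracle value, a rule needs $\partial_\mu\mathbb E_{\mu,v}[d]=1/(2k)$ at $\mu=0$ for all $v\in V$. This slope is analytic in $v$ and vanishes as $v\to\infty$, so it cannot equal $1/(2k)$ on an interval. Once the value exceeds $k/2$, a least favorable prior cannot leave the policy maker indifferent at all data realizations. By analyticity, it then leaves her indifferent almost nowhere.

### 3.2 Candidate Variances Add Up

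One small variance can be served exactly, while an interval cannot. The next result finds the boundary between these cases. Sums over $V$ are suprema of finite sums.

**Theorem 2.** *(i) If $\sum_{v\in V}v=\infty$, then $\mathcal E(V)>0$ for all $k$ and $n$.*

*(ii) For every $\varepsilon\in(0,1)$ there is $\delta>0$, depending only on $\varepsilon$, such that the following holds whenever $\bar v\le\delta k^2$.*

- *If $\sum_{v\in V}v\le(1-\varepsilon)\,b_n^2k^2/4$, then $\mathcal E(V)=0$ and infinitely many rules are MMR optimal.*
- *If $\sum_{v\in V}v\ge(1+\varepsilon)\,b_n^2k^2/4$, then $\mathcal E(V)>0$.*

*Proof.* See Appendix A.3.

By Theorem 1, for finite $V$ the same threshold separates multiplicity from uniqueness. The spacing of the variances plays no role: two nearly identical candidates both count in full.

### 3.3 Not Knowing the Variance Is Cheap

For $\ell\in[0,1)$, let
$$K(\ell):=\int_0^1\frac{dx}{\sqrt{(1-x^2)(1-\ell^2x^2)}}$$
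be the complete elliptic integral of the first kind. It increases from $K(0)=\pi/2$ to infinity.

**Theorem 3.** *Fix $\ell\in[0,1)$ and let $V=\{v>0:\ell\bar v\le v\le\bar v\}$. As $\bar v/k^2\to0$, uniformly in $n\ge1$,*
$$\log\mathcal E(V)=-(1+o(1))\,K(\ell)\,\frac{b_n^2k^2}{\bar v}.$$

*Proof.* See Appendix A.4.

**Running Example—Continued.** Fix $k$ and suppose only that $\sigma^2\le\bar\sigma^2$. Then $\ell=0$ and $\bar v=\bar\sigma^2/n$, so
$$\mathcal E(V)=\exp\{-(1+o(1))\,n^2k^2/\bar\sigma^2\}\qquad\text{as }n\to\infty.$$
The additional restriction $\sigma^2\ge\ell\bar\sigma^2$ multiplies the exponent by $2K(\ell)/\pi$. □

The upper bound comes from perturbing a simple rule, which calibrates (2.1) conditionally on $T$:
$$d_{\rm cond}:=\begin{cases}\frac12+\frac12[Y/\rho(T)],&T<b_n^2k^2,\\ \mathbf 1\{Y>0\},&T\ge b_n^2k^2.\end{cases}$$
Here $\rho(T)\in(0,k]$ is the unique solution of
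$$\mathbb E_{\mu=0}\big(\,[Y/\rho]\,Y\mid T\big)=\frac{T}{nk}.\tag{3.1}$$
The rule does not depend on $V$.

**Proposition 1.** *(i) The rule $d_{\rm cond}$ is weakly increasing in $Y$. In the setting of Theorem 3,*
$$\log\mathcal E(d_{\rm cond},V)=-(1+o(1))\,b_n^2k^2/\bar v.$$

*(ii) In the running example with $\sigma^2\le\bar\sigma^2$, let $\hat d$ be (2.1) with $v$ replaced by $\hat v=S/(n-1)$, and let $\hat d=\mathbf 1\{Y>0\}$ when $k\le\sqrt{\pi\hat v/2}$. Then $\mathcal E(\hat d,V)\ge\exp\{-nk^2/\bar\sigma^2\}$ for all large $n$.*

*Proof.* See Appendix A.5.

The plug-in rule is miscalibrated whenever $\hat v\neq v$. The conditional rule has exactly the right conditional slope unless $T/n$ exceeds roughly $2k^2/\pi$. For large $n$, that event requires overestimating the variance by a factor of order $n$.

### 3.4 Vanishing Uncertainty Selects a Rule

Theorem 1 suggests a way to choose among the known-variance solutions: perturb the variance and take the limit. For $Z\sim N(0,1)$ and $N\ge1$, define
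$$\kappa_N:=\min\big\{\|g\|_\infty:\ g\text{ odd},\ \ \mathbb E\,g(\mu+Z)=\mu+O(\mu^{2N+1})\text{ as }\mu\to0\big\}.$$

**Theorem 4.** *We have $\sqrt{\pi/2}=\kappa_1<\kappa_2<\cdots$ and $\kappa_N\sim2\sqrt N$. Let $n=1$ and $\kappa_N<k/\sqrt v<\kappa_{N+1}$.*

*(i) Among the rules with $d(-y)=1-d(y)$ and*
$$\mathbb E_{\mu,v}[d]=\frac12+\frac{\mu}{2k}+O(\mu^{2N+1}),$$
*exactly one, $d^\dagger$, maximizes the coefficient of $\mu^{2N+1}$. It is nonrandomized, has exactly $2N+1$ cutoffs, and is MMR optimal for $V=\{v\}$.*

*(ii) Let $d_\varepsilon$ be the MMR optimal rule for $V_\varepsilon=[v-\varepsilon,v+\varepsilon]$. As $\varepsilon\to0$, $\Pr_{\mu,v}(d_\varepsilon\ne d^\dagger)\to0$ for every $\mu$.*

*(iii) $\mathcal E(V_\varepsilon)\sim c\,\varepsilon^{2N}$ for a constant $c>0$.*

*Proof.* See Appendix A.6.

**Remark 1.** For $N=1$, that is, for $k/\sqrt v$ between approximately $1.25$ and $1.95$,
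$$d^\dagger=\mathbf 1\{Y(Y^2-y_0^2)>0\},\qquad 2e^{-y_0^2/(2v)}-1=\sqrt{\pi v/2}\,/k.$$
This rule follows strong evidence and contradicts weak evidence. Exact optimality thus has an unattractive side. Proposition 1 shows how little is lost by insisting on monotonicity when the estimate is precise.

## 4 Further Applications

### 4.1 Evidence Aggregation

MQS study the following version of the problem in Ishihara and Kitagawa (2021). Countries $0,\dots,J$ have distinct covariates $x_i$ and effects $\mu_i$ that satisfy $|\mu_i-\mu_j|\le C\|x_i-x_j\|$ for a known $C>0$. The welfare contrast is $u=\mu_0$. Country 1 is nearest to country 0, and $k:=C\|x_1-x_0\|$.

Suppose the estimates $(Y_1,\dots,Y_J)$ are normal with mean $(\mu_1,\dots,\mu_J)$ and covariance $v\Omega$, where $\Omega$ is known and positive definite. An independent $S\sim v\chi^2_{n-1}$ is also observed.

**Proposition 2.** *If $v$ ranges over $[\underline v,\bar v]$ with $0<\underline v<\bar v$, then the MMR value exceeds $k/2$, and the MMR optimal rule is unique and nonrandomized.*

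*Proof.* See Appendix A.7.

### 4.2 Estimates Reported Without a Sample Size

Suppose $Y\sim N(\mu,\sigma^2/j)$, where $\sigma^2$ is known but the sample size $j$ is only known to lie in an infinite set $\mathcal J$. Apply Theorem 2 with $n=1$. A single function of $Y$ is MMR optimal at all sufficiently large $j\in\mathcal J$ if and only if $\sum_{j\in\mathcal J}1/j<\infty$. In particular, no function of the sample mean is optimal at all large sample sizes, although the MMR value is the same for all of them.

## 5 Conclusion

In the Gaussian treatment choice problem, an arbitrarily short interval of variances eliminates multiplicity, randomization, and exact attainment of the oracle value. The value itself barely moves, and conditional calibration recovers almost all of it.

These conclusions rely on exact normality. We have no closed form for the rule in Theorem 1, our exponents concern a scalar mean, and Theorem 4 covers only the case without a variance estimate.

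## Appendix A: Proofs of Main Results

### A.1 Preliminaries

Rescale so that $k=1$. Write $\psi=2d-1$ and $\Psi_v(\mu)=\mathbb E_{\mu,v}[\psi]$, so that $R=\frac12\{|u|-u\Psi_v(\mu)\}$. The set of rules is weak\* compact in $L^\infty$, and $R(\cdot,\theta)$ is affine and weak\* continuous. Hence an MMR optimal rule exists.

Replacing $\psi$ by $\{\psi(y,s)-\psi(-y,s)\}/2$ does not raise worst-case regret, so some optimal $\psi$ is *odd* in $y$. For odd $\psi$,
$$\mathcal E(d,V)=\tfrac12\sup_{v\in V,\ \mu\ge-1}\{h_v(\mu)-1\},\qquad h_v(\mu):=(1+\mu)\{1-\Psi_v(\mu)\}.$$

**Slope error.** For odd $\psi$, let $\beta(v):=\Psi_v'(0)-1$. Then $h_v(0)=1$ and $h_v'(0)=-\beta(v)$. Put $H:=3(1+1/v)$. Since $|\Psi_v'|\le v^{-1/2}$ and $|\Psi_v''|\le v^{-1}$, we have $|\beta(v)|\le H$ and $|h_v''|\le H$ on $[-1,1]$. Evaluating $h_v$ at $-\beta(v)/H$ gives
$$\mathcal E(d,V)\ge\frac{v\,\beta(v)^2}{12(1+v)}\qquad\text{for all }v\in V.\tag{A.1}$$

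**A Laplace transform.** Set
$$t:=T/b_n^2,\qquad q:=n/2+1,\qquad \lambda(v):=b_n^2/(2v),\qquad \lambda_0:=\lambda(\bar v).$$
Then $\lambda_0/q\ge2/(3\pi\bar v)$. Thus $\bar v\to0$ implies $\lambda_0/q\to\infty$ uniformly in $n$.

Define $r$ by $\mathbb E_{\mu=0}(\psi Y\mid T)=(T/n)\{1+r(t)\}$. The left side is at most $\sqrt T\,b_n/n$ in absolute value, so
$$|1+r(t)|\le t^{-1/2}.\tag{A.2}$$

We have $\Psi_v'(0)=\mathbb E_{0,v}(\psi Y)/v$, and size-biasing turns $\chi^2_n$ into $\chi^2_{n+2}$. Hence $\beta(v)$ is the mean of $r(t)$ under the gamma law with shape $q$ and rate $\lambda(v)$:
$$\beta(v)=\lambda(v)^qF(\lambda(v)),\qquad F(z):=\frac1{\Gamma(q)}\int_0^\infty r(t)\,t^{q-1}e^{-zt}\,dt.\tag{A.3}$$

Under the gamma law with rate $x$, $\mathbb E\,t^{-1/2}\le\sqrt{x/(q-1)}$. Also $q-1\ge q/3$. By (A.2), $F$ is holomorphic on $\operatorname{Re}z>0$, and for all $x>0$,
$$\sup_{\operatorname{Re}z\ge x}|F(z)|\le A(x):=x^{-q}\big(1+\sqrt{3x/q}\big),\qquad x^qF(x)\le\sqrt{\tfrac{x}{q-1}}-1.\tag{A.4}$$

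We also use a gamma tail estimate. For fixed $s>0$,
$$\log\Pr\nolimits_\lambda(t\ge s)\sim-s\lambda\qquad\text{as }\lambda/q\to\infty.\tag{A.5}$$
The upper bound is Chernoff's, and the lower bound holds because $q\ge1$.

**Zeros.** Suppose $F$ vanishes at $\lambda_1,\dots,\lambda_m\ge\lambda_0$, listed with multiplicity, and let $0<x_0<\lambda_0$. Dividing by the Blaschke factors of the half-plane $\operatorname{Re}z>x_0$ gives
$$|F(z)|\le A(x_0)\prod_{j=1}^m\left|\frac{z-\lambda_j}{z+\lambda_j-2x_0}\right|\qquad(\operatorname{Re}z>x_0).\tag{A.6}$$
Since $(1-s)/(1+s)\le e^{-2s}$ on $[0,1]$, any $\tau\le\sum_j2/\lambda_j$ then satisfies
$$|F(x_1)|\le A(x_0)\,e^{-\tau(x_1-x_0)}\qquad\text{for all }0<x_0<x_1<\lambda_0.\tag{A.7}$$

### A.2 Proof of Theorem 1

**Step 1** (Part (i)). If $\mathcal E(V)=0$, then (A.1) and (A.3) show that the transform $F$ of an odd optimal rule vanishes on an interval. Hence $F\equiv0$. But (A.4) gives $F(x)<0$ for $x<q-1$.

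From now on, $V$ is any compact set whose MMR value $\mathbf R$ exceeds $1/2$.

**Step 2** (A least favorable prior). By the minimax theorem, there are finitely supported priors $\pi_j$ whose minimal Bayes risks tend to $\mathbf R$. Along a subsequence, they converge vaguely to a measure $\pi$ of mass at most one on the closed set $\Theta$.

Let $d_0=\mathbf 1\{Y>0\}$. Its regret is bounded and vanishes at infinity on $\Theta$. For any rule $d$, let $d^L$ equal $d$ on $\{|Y|\le L\}$ and $d_0$ elsewhere. Then
$$R(d^L,\theta)\le|u|\Pr\nolimits_\theta(|Y|\le L)+R(d_0,\theta).$$
So $R(d^L,\cdot)$, which is continuous, vanishes at infinity. It follows that
$$\int R(d^L,\cdot)\,d\pi=\lim_j\int R(d^L,\cdot)\,d\pi_j\ge\mathbf R.$$

We also have $R(d^L,\cdot)\le R(d,\cdot)+R(d_0,\cdot)$. Letting $L\to\infty$, dominated convergence gives $\int R(d,\cdot)\,d\pi\ge\mathbf R$ whenever this integral is finite. Hence $\pi$ is a probability measure, and every MMR optimal rule is Bayes against it with Bayes risk $\mathbf R$.

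**Step 3** (Part (ii)). Let $p_\theta$ be the density of the data and set $f_\pm:=\int u^\pm p_\theta\,d\pi$. The Bayes risk of $d$ is $\int\{(1-d)f_++d\,f_-\}$.

Because $V$ is compact and $|u|\le|\mu|+1$, the functions $u^\pm p_\theta$ extend to complex values of the data with bounds that are locally uniform in the data and uniform in $\theta$. So $f_\pm$ are real analytic on the sample space, which is $\mathbb R\times(0,\infty)$, or $\mathbb R$ if $n=1$. If $f_+\not\equiv f_-$, then $\{f_+=f_-\}$ is a null set and every Bayes rule equals $\mathbf 1\{f_+>f_-\}$, as claimed.

Suppose instead that $f_+\equiv f_-$. Then $\int|u|\,d\pi=2\mathbf R$, and $\int u\,\mathbb E_\theta(g)\,d\pi=0$ for all bounded $g$. Take $g=L[Y/L]$. Its mean lies between $0$ and $\mu$, so $u\,\mathbb E_\theta(g)\ge\min\{0,u\mu\}\ge-1$. Fatou's lemma as $L\to\infty$ yields $\int u\mu\,d\pi\le0$.

On $\Theta$ we have $|u|-u\mu\le2|u|-u^2\le1$. Integrating gives $2\mathbf R\le1$, a contradiction.

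**Step 4** (Part (iii)). By uniqueness, the optimal $\psi$ is odd. If it were weakly increasing in $Y$, the optimal rule would therefore be $d_0$.

For $d_0$, the function $h_v(\mu)=2(1+\mu)\Phi(-\mu/\sqrt v)$ is log-concave, with $h_v'(0)=1-\sqrt{2/(\pi v)}<0$. Thus $R(d_0,\theta)\le1/2<\mathbf R$ whenever $u\mu\ge0$, and $\pi$ must be concentrated on $\{u\mu<0\}$. On that set, the rule $d\equiv1/2$ has strictly smaller regret than $d_0$. So $d_0$ is not Bayes, a contradiction. ∎

### A.3 Proof of Theorem 2

Suppose $\mathcal E(V)=0$. By (A.1), the transform $F$ of an odd optimal rule vanishes on $\lambda(V)$. Hence (A.7) holds for every
$$\tau<\sum_{v\in V}\frac2{\lambda(v)}=\frac4{b_n^2}\sum_{v\in V}v.$$

If the sum is infinite, then $F=0$ on $(0,\lambda_0)$, contrary to (A.4). This proves (i). If the right side is at least $1+\varepsilon$, then Lemma B.1 with $\tau=1+\varepsilon/2$ gives a contradiction for small $\bar v$.

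Conversely, suppose the right side is at most $1-\varepsilon$ and $\bar v$ is small. Lemma B.3 supplies infinitely many odd rules that satisfy (B.1) and have $\beta=0$ on $V$. By Lemma B.2, each has zero excess regret. ∎

### A.4 Proof of Theorem 3

Take any sequence of pairs $(\bar v,n)$ with $\bar v\to0$. We must show that $\log\mathcal E(V)\sim-2K\lambda_0$, where $K=K(\ell)$. Assume $\ell>0$ until Step 4.

**Step 1** (A potential). On $D:=[1,1/\ell]$, define
$$d\omega(s):=\frac{ds}{\pi\sqrt{(s^2-1)(1-\ell^2s^2)}},\qquad G(z):=\int_D\log\left|\frac{s+z}{s-z}\right|d\omega(s).$$
The density of $\omega$ is in $L^{3/2}$, so $G$ is bounded and continuous on the right half-plane. It is harmonic off $D$.

Substituting $x=s^2$ and using the Stieltjes transform of the arcsine law gives
$$\frac{d}{dz}\int_D\log\frac{s+z}{s-z}\,d\omega(s)=\int_D\frac{2s}{s^2-z^2}\,d\omega(s)=\frac1{\sqrt{(1-z^2)(1-\ell^2z^2)}}.$$
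The last expression has purely imaginary boundary values inside $D$. Consequently,
$$\int_D\frac2s\,d\omega=1,\qquad G'\ge1\text{ on }(0,1),\qquad G=K\text{ on }D.$$
Comparing integrands also shows that $G(x+iy)\le G(x)$ for $0<x<1$.

**Step 2** (Lower bound). Suppose $\mathcal E(V)\le e^{-2\tau'K\lambda_0}$ along a subsequence, with $\tau'>1$. Fix $\tau\in(1,\tau')$. Since $1/v\le2\lambda_0/\ell$ on $V$, inequality (A.1) shows that an odd optimal rule eventually has $|\beta|\le e^{-\tau K\lambda_0}$ on $V$.

For $0<x_0<\lambda_0$, it follows that $|F|\le A(x_0)e^{-\tau K\lambda_0}$ on $\lambda_0D$. Consider
$$z\mapsto\log\frac{|F(z)|}{A(x_0)}+\tau\lambda_0\{G(z/\lambda_0)-G(x_0/\lambda_0)\}$$
on $\{\operatorname{Re}z>x_0\}\setminus\lambda_0D$. This function is subharmonic, bounded above, and nonpositive on the finite boundary. By the extended maximum principle, it is nonpositive throughout.

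Evaluating it at $x_1\in(x_0,\lambda_0)$ and using $G'\ge1$ gives (A.7). This contradicts Lemma B.1.

**Step 3** (Upper bound). Fix $\tau\in(0,1)$. Let $s_1,\dots,s_m$ be equally spaced quantiles of $\omega$, where $m=\lfloor\tau\lambda_0\,\omega(D)\rfloor$. Then $\lambda_0^{-1}\sum_j\delta_{s_j}\to\tau\omega$ weakly. The points $\lambda_j:=\lambda_0s_j$ satisfy $\sum_j2/\lambda_j\to\tau$, and
$$\liminf\ \min_{s\in D}\ \frac1{\lambda_0}\sum_j\log\left|\frac{s+s_j}{s-s_j}\right|\ge\tau K.$$
To see the last inequality, truncate the kernel at a finite level. The truncated sums converge uniformly in $s$. By Dini's theorem, their limits increase uniformly to $\tau K$ as the level grows.

Apply Lemma B.3, with $(1+\tau)/2$ in place of $\tau$, to these points. For $v\in V$, (A.3) and (A.6) with $x_0=q$ give
$$|\beta(v)|\le3\Big(\frac{\lambda_0}{\ell q}\Big)^q\Big(1-\frac q{\lambda_0}\Big)^{-m}e^{-(\tau K-o(1))\lambda_0}=e^{-(\tau K-o(1))\lambda_0}.$$
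The equality uses $q/\lambda_0\to0$ and $m=O(\lambda_0)$. Now apply Lemma B.2 and let $\tau\uparrow1$.

**Step 4** (The case $\ell=0$). The lower bound follows because $\mathcal E(V)$ increases with $V$ and $K$ is continuous.

For the upper bound, use the rule of Step 3 built for $\ell'=\eta/2$. Here $\eta$ comes from Lemma B.3 and depends only on $\tau$. On $[\ell'\bar v,\bar v]$, Step 3 applies, and $K(\ell')\ge\pi/2$. For smaller $v$, the bound $|r|\le\mathbf 1\{t\ge\eta\}$ and (A.5) give
$$|\beta(v)|\le\Pr\nolimits_{\lambda_0/\ell'}(t\ge\eta)=e^{-(2+o(1))\lambda_0}.$$
Since $2>\pi/2$, Lemma B.2 completes the proof. ∎

### A.5 Proof of Proposition 1

**Part (i).** Put $c=\sqrt T/\rho$ and $\gamma(c):=n\,\mathbb E([cW]W)$. Then (3.1) reads $\gamma(c)=\sqrt T$. The function $\gamma$ is concave and nondecreasing, equals $c$ for $c\le1$, and tends to $b_n$.

So for $T<b_n^2$ the solution $c$ is unique and increases in $T$. Moreover, $\rho(T)=\gamma(c)/c$ is nonincreasing and equals $1$ when $T\le1$. This proves monotonicity in $Y$.

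The rule $d_{\rm cond}$ has
$$r(t)=r_0(t):=\min\{0,\ t^{-1/2}-1\}.$$
Hence, for every $s>1$,
$$(1-s^{-1/2})\Pr\nolimits_{\lambda(v)}(t\ge s)\le|\beta(v)|\le\Pr\nolimits_{\lambda(v)}(t\ge1).$$
The claim follows from (A.5), Lemma B.2, and (A.1) at $v=\bar v$, on letting $s\downarrow1$.

**Part (ii).** Let $v=\bar\sigma^2/n$ and $\hat\rho=\rho^*(\hat v)$. Conditionally on $\hat v$, the slope error is
$$\frac{1-2\Phi(-\hat\rho/\sqrt v)}{\hat\rho}-1=\frac2{\hat\rho}\Big\{\Phi\big(-\hat\rho/\sqrt{\hat v}\big)-\Phi\big(-\hat\rho/\sqrt v\big)\Big\}.$$
For $\hat v\ge2/\pi$, it is the limit of the left side as $\hat\rho\to0$.

The function $\rho^*$ is decreasing, with limit $1$ at zero (MQS, Lemma C.6). So the conditional error is nondecreasing in $\hat v$ and is at least $-2\Phi(-1/\sqrt v)\ge-e^{-n/(2\bar\sigma^2)}$.

Fix $x>1$. At $\hat v=xv$, the conditional error is $\exp\{-n/(2\bar\sigma^2x)+o(n)\}$. Also,
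$$\Pr(\hat v\ge xv)=\exp\{-\tfrac n2(x-1-\log x)+o(n)\}.$$
For $x$ slightly above $1$, we have $x-1-\log x+1/(\bar\sigma^2x)<1/\bar\sigma^2$. Thus $\beta(v)\ge e^{-cn}$ eventually, for some $c<1/(2\bar\sigma^2)$. Now use (A.1). ∎

### A.6 Proof of Theorem 4

We use the variation diminishing property of the normal family (Karlin, 1957). If $g$ has polynomial growth, is not almost everywhere zero, and has at most $j$ sign changes, then $\mu\mapsto\mathbb E_{\mu,v}\,g(Y)$ has at most $j$ real zeros, counted with multiplicity.

We also use the following observation. If $P\neq0$ is an odd polynomial of degree at most $j$, then $\operatorname{sgn}P(y)-y$ has at most $j+2$ sign changes. Indeed, it has the sign of $P$ on $(-1,1)$ and the sign of $-y$ outside.

**Step 1** (The thresholds). Let $\mathcal F_N(v)$ be the set of odd rules with $\Psi_v(\mu)=\mu+O(\mu^{2N+1})$. The derivatives $\Psi_v^{(2j+1)}(0)$ are Gaussian integrals of $\psi$ against odd Hermite polynomials. By scaling, $\mathcal F_N(v)\ne\emptyset$ if and only if $v\le v_N:=\kappa_N^{-2}$.

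The constraints defining $\kappa_N$ prescribe a linear functional on the odd polynomials of degree at most $2N-1$. By the Hahn–Banach theorem, $\kappa_N$ is its norm when this space carries the Gaussian $L^1$ norm. In particular, $\kappa_1=1/\mathbb E|Z|$. The norm is attained at some polynomial $P\neq0$, which forces every minimizer to equal $\kappa_N\operatorname{sgn}P$.

Thus $\mathcal F_N(v_N)$ consists of one rule $\psi_N$, the sign of an odd polynomial of degree at most $2N-1$. Write $\Pi_N(\mu):=\mathbb E_{\mu,v_N}(\psi_N)$.

The function $\Pi_N(\mu)-\mu$ has at most $2N+1$ zeros, so all of them lie at the origin. It is negative for large $\mu$, and hence $\Pi_N^{(2N+1)}(0)<0$. Therefore $\mathcal F_{N+1}(v_N)=\emptyset$ and $v_{N+1}<v_N$.

By the heat equation, $\beta^{(j)}(v)=2^{-j}\Psi_v^{(2j+1)}(0)$ for $j\ge1$. So $\psi\in\mathcal F_N(v)$ exactly when $F$ has a zero of order at least $N$ at $1/(2v)$. In that case (A.7) holds with $\tau=4Nv$.

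Together with (A.4), this shows that no fixed $v$ is feasible for all $N$, so $v_N\to0$. Lemma B.1 then gives $\limsup4Nv_N\le1$. Lemma B.3, applied to one point repeated $N$ times, gives $\liminf4Nv_N\ge1$.

**Step 2** (Comparison across $N$). For $v<v_N$, define
$$\tilde\psi_N(y):=\mathbb E\,\psi_N\big(y+\sqrt{v_N-v}\,Z\big).$$
This rule is continuous, satisfies $|\tilde\psi_N|<1$, and has mean function $\Pi_N$ at variance $v$. So it belongs to $\mathcal F_N(v)$.

At $v=v_{N+1}$, the difference $\psi_{N+1}-\tilde\psi_N$ has at most $2N+1$ sign changes. Its mean $\Pi_{N+1}-\Pi_N$ has a zero of order $2N+1$ at the origin, with positive leading coefficient. Hence, for $\mu>0$,
$$\Pi_{N+1}(\mu)>\Pi_N(\mu)\ge\Pi_1(\mu)=2\Phi\big(\mu\sqrt{\pi/2}\big)-1.$$
In particular, $\psi_N(y)=1$ for large $y$.

**Step 3** (Part (i)). Let $v_{N+1}<v<v_N$. Small odd perturbations of $\tilde\psi_N$ on $[-1,1]$ move the $N$ constrained derivatives in any direction. The generalized Neyman–Pearson lemma (Lehmann and Romano, 2005, Theorem 3.6.1) therefore applies. It shows that $\Psi_v^{(2N+1)}(0)$ has a unique maximizer $\psi^\dagger=\operatorname{sgn}P$ on $\mathcal F_N(v)$, where $P$ is odd of degree $2N+1$ with positive leading coefficient.

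The maximum is negative. Otherwise a mixture of $\psi^\dagger$ and $\tilde\psi_N$ would lie in $\mathcal F_{N+1}(v)$, which is empty.

The difference $\psi^\dagger-\tilde\psi_N$ has the sign of $P$. Its mean has a zero of order $2N+1$ at the origin, with positive leading coefficient. Thus $P$ has exactly $2N+1$ sign changes, and $\Psi_v^\dagger>\Pi_N\ge\Pi_1$ on $(0,\infty)$.

Next, the odd function $\Psi_v^\dagger(\mu)-\mu$ has at most $2N+3$ zeros, of which $2N+1$ are at the origin. It is negative for small and for large $\mu>0$, so its number of positive zeros is even. That number must be zero, and hence $\Psi_v^\dagger(\mu)<\mu$ for $\mu>0$.

It follows that $h_v^\dagger(\mu)\le1-\mu^2$ on $[-1,0]$. For $\mu>0$, log-concavity gives
$$h_v^\dagger(\mu)<2(1+\mu)\Phi\big(-\mu\sqrt{\pi/2}\big)\le1.$$
So $h_v^\dagger<1$ away from the origin, and $h_v^\dagger\to0$ at infinity. In particular, $d^\dagger$ is MMR optimal for $\{v\}$.

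**Step 4** (Upper bound on $V_\varepsilon$). Let $-M<0$ be the $N$th Taylor coefficient of $\beta^\dagger$ at $v$. Uniformly over odd rules and over $v'$ near $v$, the derivative $\beta^{(N+1)}(v')$ is bounded, and for $|\mu|\le1$,
$$h_{v'}(\mu)=1-\beta(v')\mu-\{1+\beta(v')\}\mu^2+O(|\mu|^3).\tag{A.8}$$
As $\beta(v')\to0$, the maximum of (A.8) over a small fixed neighborhood of zero is $1+(1+o(1))\beta(v')^2/4$.

Let $C_\varepsilon$ be the monic Chebyshev polynomial of degree $N$ on $[-\varepsilon,\varepsilon]$. Its supremum norm there, $2(\varepsilon/2)^N$, is the least possible for a monic polynomial of that degree. Its lower coefficients are $O(\varepsilon)$. Consider
$$\psi=(1-\sqrt\varepsilon)\,\psi^\dagger+\sqrt\varepsilon\,\tilde\psi_N+g_\varepsilon.$$
Here $g_\varepsilon$ is odd, supported on $[-1,1]$, and of size $O(\varepsilon)$. We choose it so that the Taylor coefficients of $\beta(v+x)$ of orders $0,\dots,N-1$ equal those of $-MC_\varepsilon(x)$.

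For small $\varepsilon$, we have $|\psi|\le1$, and
$$\beta(v+x)=-MC_\varepsilon(x)+o(\varepsilon^N)\qquad\text{uniformly for }|x|\le\varepsilon.$$

Both $\psi^\dagger$ and $\psi_N$ equal $1$ for large $y$. Hence $h_{v'}\to h_v^\dagger$ uniformly over $\mu\ge-1$ and $v'\in V_\varepsilon$. By Step 3, only a small neighborhood of zero matters for the supremum, and (A.8) gives
$$\mathcal E(V_\varepsilon)\le(1+o(1))\,\tfrac12M^2(\varepsilon/2)^{2N}.\tag{A.9}$$

**Step 5** (Parts (ii) and (iii)). Let $\psi_\varepsilon$ be the optimal rule, which is odd. Let $\beta_\varepsilon$ be its slope error, and let $c_\varepsilon$ be the $N$th Taylor coefficient of $\beta_\varepsilon$ at $v$. By (A.1) and (A.9), $\max_{V_\varepsilon}|\beta_\varepsilon|=O(\varepsilon^N)$. Equivalence of norms on polynomials of degree $N$ shows that the lower Taylor coefficients tend to zero.

Chebyshev's extremal property and (A.8) give
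$$2|c_\varepsilon|(\varepsilon/2)^N-O(\varepsilon^{N+1})\le\max_{V_\varepsilon}|\beta_\varepsilon|\le(1+o(1))\sqrt{8\mathcal E(V_\varepsilon)}.\tag{A.10}$$
By (A.9), $\limsup|c_\varepsilon|\le M$. Every weak\* limit point of $\psi_\varepsilon$ thus lies in $\mathcal F_N(v)$ and has $N$th coefficient at least $-M$. By Step 3, it equals $\psi^\dagger$.

Therefore $c_\varepsilon\to-M$, and (A.10) shows that (A.9) is sharp. Finally,
$$\mathbb E_{\mu,v}|\psi^\dagger-\psi_\varepsilon|=\mathbb E_{\mu,v}\{\psi^\dagger(\psi^\dagger-\psi_\varepsilon)\}\to0.$$
Both rules are nonrandomized, so (ii) follows. ∎

### A.7 Proof of Proposition 2

The parameter space contains all points with $\mu_1=\dots=\mu_J=\mu$ and $|u-\mu|\le k$. In this submodel, the generalized least squares estimate of $\mu$ and the pooled residual sum of squares are sufficient. After rescaling the latter, they follow the model of Section 2 with $n+J-1$ in place of $n$ and a nondegenerate interval of variances. By Theorem 1(i), the MMR value exceeds $k/2$.

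On the full parameter space, which is closed, $|u-\mu_1|\le k$ and all differences $\mu_i-\mu_1$ are bounded. So $\theta$ tends to infinity only if $|\mu_1|$ does. Steps 2 and 3 of Appendix A.2 now apply, with $Y_1$ and $\mu_1$ replacing $Y$ and $\mu$ in the definitions of $d_0$, $d^L$, and $g$. ∎

## Appendix B: Lemmas

We keep the notation of Appendix A.1 and write $\psi_c=2d_{\rm cond}-1$.

**Lemma B.1.** *For each $\tau>1$ there is $L$ such that, if $\lambda_0\ge Lq$, no $r$ satisfies both (A.2) and (A.7).*

*Proof.* Otherwise there is a sequence of counterexamples with $\lambda_0/q\to\infty$. Along a subsequence, either $q\to\infty$ or $q$ is constant.

Suppose $q\to\infty$. Fix $a\in(1/\tau,1)$, and take $x_0=q/\tau$ and $x_1=aq$. Then (A.7) gives
$$x_1^q|F(x_1)|\le3\exp\{q(\log(a\tau)-a\tau+1)\}\to0.$$
But (A.4) gives $\limsup x_1^qF(x_1)\le\sqrt a-1<0$.

Suppose $q$ is constant. Pass to a weak\* limit of the bounded functions $\sqrt t\,(1+r)$. The limiting $r$ satisfies (A.2), and its transform is $O(e^{-\tau x})$ as $x\to\infty$. Hence
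$$z\mapsto\int_0^\tau r(t)\,t^{q-1}e^{z(\tau-t)}\,dt$$
is an entire function of exponential type that is bounded on the real and imaginary axes. By the Phragmén–Lindelöf theorem it is constant, and it tends to zero as $z\to-\infty$. So $r=0$ almost everywhere on $(0,\tau)$. (This is the classical bounded moments argument.) But (A.2) forces $r<0$ on $(1,\tau)$. ∎

**Lemma B.2.** *There is an absolute constant $\delta_0>0$ with the following property. If $\bar v\le\delta_0$ and $\psi$ is an odd rule with*
$$|\psi-\psi_c|\le\delta_0\,b_n^{-1}\,t^{3/2}\,\mathbf 1\{t\le1\},\tag{B.1}$$
*then $\mathcal E(d,V)\le\sup_{v\in V}\beta(v)^2$.*

*Proof.* Take $\delta_0\le1$. The constants $C$ and $C_1$ below are absolute.

**Step 1** (A pointwise bound). Let $a(T)=1/\rho(T)\ge1$ and $z=T/n$. We have $[ay]y\ge ay^2-a^3y^4$ and $\mathbb EW^4\le3/n^2$. Therefore
$$\mathbb E_{\mu=0}([aY]Y\mid T)\ge az-3a^3z^2.$$
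If $z\le1/24$, the right side is at least $z$ at $a=1+24z$. Hence
$$a(T)\le1+24\,T/n\qquad\text{whenever }T/n\le1/24.\tag{B.2}$$

We always have $|\psi_c-[y]|\le1$ and $|[y]-y|\le|y|^3$. Together with (B.1), (B.2), and $t\le\pi T/(2n)$, these bounds give
$$|\psi-Y|\le C(Y^2+S/n)^{3/2}.$$
The $L^2$ norm of $\psi-Y$ under $(\mu,v)$ is thus at most $C(\mu^2+v)^{3/2}$.

**Step 2** (Means near zero). The function $\Delta(\mu):=\Psi_v(\mu)-\mu$ is odd, with $\Delta'(0)=\beta(v)$. By Cauchy–Schwarz and Step 1,
$$|\Delta(\mu)|\le C(\mu^2+v)^{3/2},\qquad|\Delta'''(\mu)|\le Cv^{-3/2}(\mu^2+v)^{3/2}.$$
Use Taylor's theorem for $\mu^2\le v$, and the first bound otherwise. This gives $|\Delta(\mu)|\le|\beta(v)\mu|+C_1|\mu|^3$ for all $\mu$.

Let $\mu_*=\min\{1/2,1/(4C_1)\}$. For $|\mu|\le\mu_*$,
$$h_v(\mu)=1-\mu^2-(1+\mu)\Delta(\mu)\le1-\mu^2/2+2|\beta(v)\mu|\le1+2\beta(v)^2.$$

**Step 3** (Other means). It remains to show that $h_v\le1$ elsewhere. This is immediate on $[-1,-1/2]$. Limits below are taken as $\delta_0\to0$, uniformly in $n$, $v$, $\psi$, and $\mu$.

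Let $\mu\in[-1/2,-\mu_*]$. With probability tending to one, $Y^2\le1/2$ and $S/n\le\sqrt{\delta_0}$. On this event, either $T\le1$ and $\psi_c=Y$, or $T\le2S$ and (B.2) gives $a(T)\le1+48\sqrt{\delta_0}$. Hence $h_v(\mu)\to1-\mu^2\le1-\mu_*^2$.

Let $\mu\ge\mu_*$. Since $\psi_c\ge\min\{Y,1\}$ when $Y\ge0$,
$$h_v(\mu)\le(1+\mu)\big\{\mathbb E(1-Y)^++2\Pr(Y<0)\big\}+\delta_0\,\frac{1+\mu}{b_n}\Pr(|Y|\le b_n).$$
The first term tends to $(1-\mu^2)^+\le1-\mu_*^2$. The second is at most $C\delta_0$, because $b_n\ge1$ and $v\le1$. ∎

**Lemma B.3.** *For each $\tau\in(0,1)$ there are $\eta\in(0,1/4)$ and $\delta>0$ with the following property. Let $\bar v\le\delta$. Let $(\lambda_j)$ be a finite or infinite sequence in $[\lambda_0,\infty)$, possibly with repetitions, such that $\sum_j2/\lambda_j\le\tau$. Then there are infinitely many odd rules that satisfy (B.1) and $|r|\le\mathbf 1\{t\ge\eta\}$, and whose transforms $F$ vanish at the $\lambda_j$ with multiplicity.*

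*Proof.* Choose $\eta>0$ with $\tau/(1-\eta)\le1-4\eta$. Set
$$I:=[\eta,1-\eta],\qquad\alpha:=\eta\lambda_0,\qquad\xi:=e^{-\eta^2\lambda_0}.$$
By taking $\delta$ small, we may assume that $\lambda_0/q$ is as large as needed.

Let $\mathcal P$ be the real span of the functions $t^ie^{-\lambda_jt}$, where $i$ is less than the multiplicity of $\lambda_j$. This space is closed under translation and under $P\mapsto\int_t^\infty P$.

**Step 1** (Localization). Let $Q\in\mathcal P$ have Laplace transform $\hat Q$. Taking the product over the finitely many $\lambda_j$ that occur in $Q$, form
$$\hat Q(z)\prod_j\frac{\lambda_j+z}{\lambda_j-z}.$$
This rational function vanishes at infinity and has poles only in the right half-plane. Its $L^2$ norm on the line $\operatorname{Re}z=-\alpha$ is therefore at most its norm on the imaginary axis, where its modulus is $|\hat Q|$.

On the line $\operatorname{Re}z=-\alpha$,
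$$\prod_j\left|\frac{\lambda_j-z}{\lambda_j+z}\right|\le\prod_j\frac{\lambda_j+\alpha}{\lambda_j-\alpha}\le e^{\alpha\tau/(1-\eta)}\le e^{\alpha(1-4\eta)}.$$
By Plancherel's theorem, $\|Qe^{\alpha t}\|_{L^2(0,\infty)}\le e^{\alpha(1-4\eta)}\|Q\|_{L^2(0,\infty)}$.

Apply this to $Q(\cdot+\eta)$, and write $\|\cdot\|$ for the norm of $L^2(\eta,\infty)$. We obtain
$$\big\|Q(t)\,e^{\alpha(t-1+2\eta)}\big\|\le\xi\|Q\|.\tag{B.3}$$

**Step 2** (An $L^1$ bound). Given $P\in\mathcal P$, let $Q(t)=\int_t^\infty P$. By (B.3), $\|Q\|_{L^2(1-2\eta,\infty)}\le\xi\|Q\|$. So $|Q|\le\xi\|Q\|/\sqrt\eta$ at some point of $[1-2\eta,1-\eta]$. Hence
$$\|Q\|\le\sup_I|Q|+\xi\|Q\|\le\|P\|_{L^1(I)}+\xi(1+\eta^{-1/2})\|Q\|.$$
For large $\lambda_0$, this yields $\|Q\|\le2\|P\|_{L^1(I)}$.

**Step 3** (Duality). Let $f_0=r_0\,t^{q-1}$, where $r_0=\min\{0,t^{-1/2}-1\}$ is the function $r$ of $\psi_c$. Then $f_0$ is continuous and vanishes on $(0,1]$. For $t>1$, $|f_0'(t)|\le2qe^{q(t-1)}$.

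Assume $\alpha\ge q+1$. Integration by parts, Cauchy–Schwarz, and (B.3) give
$$\Big|\int f_0P\Big|=\Big|\int f_0'Q\Big|\le2q\xi\|Q\|\le4q\xi\|P\|_{L^1(I)}.$$
By the Hahn–Banach theorem, there is $f_1$ supported on $I$, with $|f_1|\le4q\xi$, such that $\int(f_0+f_1)P=0$ for all $P\in\mathcal P$.

**Step 4** (Multiplicity). The space $\mathcal P$ is not dense in $L^1(I)$. If it were, we could let $P\to1$ in $L^1(I)$. Then $Q(t)+t$ would be asymptotically constant on $I$, so
$$\liminf\|Q\|_{L^2(1-2\eta,\,1-\eta)}\ge\sqrt{\eta^3/12}.$$
Step 2 bounds the left side by $2\xi$, a contradiction for large $\lambda_0$.

Hence some nonzero bounded function on $I$ annihilates $\mathcal P$. Adding small multiples of it gives infinitely many choices of $f_1$ with $|f_1|\le5q\xi$.

**Step 5** (The rules). Put $r_1=f_1t^{1-q}$. For large $\lambda_0/q$,
$$|r_1|\le5q\eta^{-q}\xi\le e^{-\eta^2\lambda_0/2}.$$
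Let $\psi=\psi_c$ when $t\notin I$. When $t\in I$, let
$$\psi=\begin{cases}(1+r_1)\,\psi_c,&r_1\le0,\\[4pt] \psi_c+\dfrac{r_1}{t^{-1/2}-1}\,(\operatorname{sgn}Y-\psi_c),&r_1>0.\end{cases}$$

Since $t^{-1/2}-1\ge\eta/2$ on $I$, this is an odd rule with $|\psi|\le1$. Its function $r$ is $r_0+r_1$. So $|r|\le\mathbf 1\{t\ge\eta\}$, and $F$ has the required zeros. Finally,
$$|\psi-\psi_c|\le(2/\eta)\,e^{-\eta^2\lambda_0/2}\,\mathbf 1\{t\in I\}.$$
Because $b_n^2\le2q\le\lambda_0$, this implies (B.1) when $\lambda_0/q$ is large. ∎
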